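# Shortest Paths from Horizon-Free Hindsight Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-Conditioned Supervised Learning (GCSL) trains a policy to imitate its own trajectories, relabeled with the states they reached. Its guarantees concern policies that are told the remaining horizon. In practice this input is often dropped, and it has been hypothesized that behaving consistently across horizons drives the policy toward shortest paths. In this paper, we study that hypothesis for the tabular recursion in finite deterministic environments, with halting learned like any other action. With one start state, we prove convergence to shortest paths in every environment, for every goal distribution and positive initial policy, with or without replay. With several start states the hypothesis is false, even when start and goal are independent: from an open set of initial policies, the learner keeps using a route arbitrarily longer than the shortest one. Giving the policy its start state as an input restores convergence. For discounted relabeling and an initial policy that ignores the goal, we also solve the recursion exactly.

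## 1. Introduction

Reinforcement learning (RL) is often used to teach one agent to reach many goals, as in navigation and manipulation. Successes are rare early in training, so many methods relabel a trajectory with a goal that it did reach (Kaelbling, 1993; Andrychowicz et al., 2017).

GCSL (Ghosh et al., 2021) uses relabeling without a value function. If action $a$ at state $s$ was followed $h$ steps later by state $z$, the policy is trained to output $a$ on input $(s,z,h)$. In a deterministic environment, an exact fit to data with full coverage reaches each feasible goal at the requested time. This guarantee says nothing about reaching the goal quickly.

Ghosh et al. nevertheless observed direct paths, and good performance with $h$ removed. They hypothesized that consistency through time produces "directed behaviors that resemble shortest-path optimality."

Two effects compete here. Consider a robot sent to a kitchen. Fast trips finish before the trajectory is cut more often than slow ones, so imitation favors them. However, the kitchen policy also imitates every other trip that crossed the kitchen, including its detours. A policy without memory can join detours from different trips, and then teach the result to other goals. This leads to the question:

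"*Does horizon-free hindsight imitation converge to shortest paths in a deterministic environment?*"

We show that the answer depends on the start distribution. Our contributions are these:

- For one start state, we prove global convergence on every finite directed graph. The result covers GCSL's all-pairs relabeling, discounted relabeling, and replay of all past data. To our knowledge, it is the first global convergence theorem for horizon-free relabeling with several goals and no filtering or value function.
- For several start states, we construct an open set of initial policies that never escape an arbitrarily long route. Conditioning on the start state removes every such trap.
- For discounted relabeling and a goal-blind initial policy, we give the iterates in closed form, for any start distribution.

## 2. Related Work

**Horizon-Conditioned Imitation.** Ghosh et al. (2021) prove optimality in deterministic environments for policies that receive the horizon. Štrupl et al. (2025) study convergence of the iterated algorithm and its stability near deterministic dynamics. Both measure arrival at a prescribed time, which does not distinguish short routes from long ones.

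**Horizon-Free Imitation.** Eysenbach et al. (2022) decompose discounted relabeling into averaging across goals followed by policy improvement. They show that averaging can hurt, using a one-state example with random outcomes. Their convergence guarantee is for a normalized algorithm that discards trajectories whose importance weights are far from one. Our environments have no randomness, and we keep all relabeled data.

**Imitating Successes.** Without relabeling across goals, the update is reward-weighted regression, whose global convergence is known (Štrupl et al., 2022; see also Russo, 2026). Karwowski and Douglas (2025) relate repeated conditioning on a single goal to lowering a temperature. The path laws in Theorem 4.2 are the randomized shortest paths of Saerens et al. (2009).

**Flows and Time Reversal.** Recovering a Markov policy from occupation counts goes back to Derman and Strauch (1966). Describing a flow by a backward policy is standard for generative flow networks (Bengio et al., 2023). We use this description to compare the updates of different goals.

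## 3. Preliminaries

The environment is a finite directed multigraph with $N$ states and directed distance $d(s,g)$. An action at $s$ is an outgoing edge or the halting action $\bot$. A policy $\pi(a\mid s,g)$ depends only on the current state and the goal.

An episode draws a *command* $(S_0,G)\sim\mu$ and follows $\pi(\cdot\mid\cdot,G)$ until it halts at time $\tau\le\infty$. We set $S_t=S_\tau$ for $t\ge\tau$. An independent *cutoff* $U$ has law $p$ and tail $F(t)=P(U\ge t)$. The *recorded walk* consists of the first $U\wedge\tau$ moves, and its *label* is $Z=S_U$. It supplies the training pairs
$$(S_t,A_t)\quad(t<U\wedge\tau),\qquad\text{and}\qquad (Z,\bot).$$

Let $m^\pi(s,a,z)$ be the expected number of pairs $(s,a)$ supplied with label $z$. Given a retention factor $\rho\in[0,1]$ and $M_{-1}=0$, the recursion is
$$M_n=\rho M_{n-1}+m^{\pi_n},\qquad \pi_{n+1}(a\mid s,z)=\frac{M_n(s,a,z)}{M_n(s,z)},\tag{1}$$
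where $M_n(s,z)=\sum_aM_n(s,a,z)$. The policy is uniform where this sum is zero. Thus $\pi_{n+1}$ is the maximum likelihood fit, using fresh data if $\rho=0$ and all past data if $\rho=1$.

We write $\mathrm{err}_n(s,g)$ for the probability that $\pi_n$, given command $(s,g)$, does anything other than follow a shortest path to $g$ and halt there.

**Assumption 3.1 (Feasibility and Positivity).** Every command in the support of $\mu$ has $d(s,g)<\infty$. The policy $\pi_0$ gives every action positive probability.

**Assumption 3.2 (Cutoff Law).** Either $p(t)=(1-\gamma)\gamma^t$ for $t\ge0$, with $0<\gamma<1$, or $p$ is uniform on $\{0,\dots,T\}$ with $T\ge2N$.

The uniform law weights all pairs of times equally, as GCSL does. The geometric law gives discounted relabeling from the discounted occupancy. In both cases $p$ is nonincreasing, and $F(t+1)\le\kappa F(t)$ with $\kappa=\gamma$ or $\kappa=T/(T+1)$.

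**Remark 3.3.** A horizon-conditioned policy stops at $h=0$. Once $h$ is removed, the pair $(Z,\bot)$ teaches this decision. The original algorithm has no such pair, but without any way to stop the hypothesis fails trivially. Take edges $o\to g$, $o\to g'$ and $g\rightleftarrows g'$, start $o$, equally likely goals $g,g'$, and a uniform initial policy. By symmetry, half the episodes use each first edge in every round. The direct edge therefore has probability $P(U\text{ odd}\mid U\ge1)<1$ for all $n\ge1$.

## 4. Hindsight Imitation without a Horizon

In this section, we first identify a case in which relabeled data can be pooled without bias. We then treat arbitrary initial policies. Assumptions 3.1 and 3.2 hold throughout.

### 4.1 Relabeling Mechanisms

We borrow the following term from the missing data literature (Rubin, 1976).

**Definition 4.1 (Ignorable Relabeling).** Relabeling is *ignorable* in a round if the commanded goal is independent of the recorded walk given the walk's two endpoints.

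For a goal-blind policy $\beta(a\mid s)$, let $\beta(\omega)$ be the product of the edge probabilities along a walk $\omega$. Let $\beta_{\min}$ be the smallest edge probability.

**Theorem 4.2 (Exact Solution).** *Let $p$ be geometric, $\rho=0$, and $\pi_0(a\mid s,g)=\beta(a\mid s)$. Then relabeling is ignorable in every round. For $n\ge1$ and $(s,g)\in\operatorname{supp}\mu$, the walk generated by $\pi_n$ has law proportional to $\beta(\omega)\gamma^{n|\omega|}$ on walks from $s$ to $g$. Consequently,*
$$\mathrm{err}_n(s,g)\le\beta_{\min}^{-d(s,g)}\,\frac{\gamma^n}{1-\gamma^n}.$$

If $\pi_0$ depends on the goal, relabeling is generally nonignorable, and the updates of different goals are coupled.

### 4.2 Convergence from One Start State

**Theorem 4.3 (Global Convergence).** *Suppose all episodes start at one state $o$. For every $\rho\in[0,1]$ and every commanded goal $g$, we have $\mathrm{err}_n(o,g)\to0$. For some instance-dependent $c>0$, the error is $O(e^{-cn})$ if $\rho<1$ and $O(n^{-c})$ if $\rho=1$. For geometric $p$ and $\rho=0$, it is $O(\gamma^n)$.*

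The proof works backward in time. Different goals disagree about the best way to leave a state. They agree about the best way to have entered it, namely along a shortest path from $o$. Pooling goals therefore cannot increase the largest odds of a late arrival at that state, and the cutoff reduces those odds.

### 4.3 Failure with Several Start States

**Theorem 4.4 (Persistent Detours).** *For each integer $\Delta\ge6$ there is an environment with $N=4\Delta+26$ states with the following property. For every admissible cutoff law and every $\xi>0$, there are*

- *a product law $\mu$ on eight starts and four goals,*
- *a command in its support at distance $4$, and*
- *a nonempty open set of positive initial policies,*

*such that from each of these policies, for every $\rho\in[0,1]$ and all $n\ge1$, the policy $\pi_n$ executes that command along a path of length $\Delta+4$ with probability at least $1-\xi$.*

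The construction has two mirrored halves. In each half, one goal uses routes with a single slow road. Its shortcut passes through the other half, where its policy is shaped by other commands. Imitating those commands joins two slow roads together. The shortcut then performs worse than the current route and is not reinforced. Each half sustains the other's mistake.

The proofs of Theorems 4.2–4.4 are in Appendix B.

### 4.4 Extension to Start-Conditioned Policies

Suppose the policy also receives $S_0$, and the counts in (1) are kept separately for each start. The recursion splits into independent single-start recursions, so Theorem 4.3 gives the following.

**Corollary 4.5.** *For start-conditioned policies and any $\mu$, every command converges to shortest paths at the rates in Theorem 4.3.*

## 5. Summary

Horizon-free hindsight imitation always finds shortest paths from a single start state. With several starts it can keep arbitrarily long detours, and remembering the start prevents this.

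Our results concern exact tabular updates, and the constants in Theorem 4.3 may be large. The positive results use learned halting. We have not proved them when halting is automatic at the goal or is replaced by ordinary self-loops. Theorem 4.4 holds under automatic halting with the same proof. Finite samples and function approximation remain for future work.

## A. An Auxiliary Lemma

For an edge $e$ leaving $s$, we abbreviate $M(s,e,z)$ to $M(e,z)$.

**Lemma A.1 (Uniform Progress).** *There is $c_0>0$ with the following property. Let $n\ge1$ and $M_{n-1}(s,z)>0$, and run $\pi_n$ from $s$ with goal $z$.*

*(a) It visits only states $x$ with $M_{n-1}(x,z)>0$, all of which can reach $z$, and it halts only at $z$.*

*(b) With probability at least $c_0$, it halts at $z$ after at most $N-1$ moves.*

*Moreover, $M_n(s,g)>0$ for all $n\ge0$ and $(s,g)\in\operatorname{supp}\mu$.*

*Proof.* Part (a) holds because every action of positive probability occurs in a recorded walk ending at $z$.

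For (b), we first show that every policy satisfies
$$m^\pi(x,z)\le C\,P(\text{the recorded walk visits }x,\ Z=z).\tag{2}$$
For uniform $p$, take $C=T+1$. For geometric $p$, fix the command. The recorded walk is then a killed Markov chain. Let $r\le\gamma$ be its return probability to $x$, and $f$ its probability of ending at $z$ from $x$. The expected count is $P(\text{visit }x)f/(1-r)$, and the probability in (2) is $P(\text{visit }x)f$. Hence $C=1/(1-\gamma)$ works.

Write $M=M_{n-1}$, and let $D$ be a nonempty set of states with $M(x,z)>0$. Call an action at a state of $D$ *leaving* if it halts or moves outside $D$. Every recorded walk that visits $D$ supplies a leaving pair. By (2), $\sum_{x\in D}M(x,z)$ is at most $NC$ times the count of leaving pairs with label $z$. Some state of $D$ therefore has leaving probability at least $1/(NC)$.

Start with all states having $M(x,z)>0$, and repeatedly remove such a state. From each state, with probability at least $1/(NC)$, the policy halts or moves to a state removed earlier. This proves (b) with $c_0=(NC)^{-N}$.

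The last claim holds at $n=0$ by positivity. It follows for later $n$ from (b) and $F(N-1)>0$. ∎

## B. Convergence and Nonconvergence Results

### B.1 Proof of Theorem 4.2

For $n\ge1$, put $\beta_n(\omega)=\beta(\omega)\gamma^{n|\omega|}$ and $\Gamma_n(s,z)=\sum_{\omega:s\to z}\beta_n(\omega)$. The sum is finite, since walks of a fixed length from $s$ have total $\beta$-weight at most one.

We show by induction that, under $\pi_{n-1}$, every walk $\omega:s\to z$ satisfies
$$P(G=g,\ \text{recorded walk}=\omega)=\beta_n(\omega)\,\phi_n(s,z,g),\tag{3}$$
where $\phi_n\ge0$ and $\phi_n(s,g,g)>0$ on the support of $\mu$. This factorization implies ignorability.

The recorded walk equals $\omega$ exactly when the first $|\omega|$ moves form $\omega$, and either $U=|\omega|$, or $U>|\omega|$ and the next action is $\bot$. Thus (3) holds for $n=1$ with
$$\phi_1(s,z,g)=\mu(s,g)\{1-\gamma+\gamma\beta(\bot\mid z)\}.$$

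Assume (3), and put $J(x,z)=\sum_{s,g}\phi_n(s,z,g)\Gamma_n(s,x)$. Splitting walks at an occurrence of $e:x\to x'$ gives
$$M_{n-1}(e,z)=J(x,z)\beta_n(e)\Gamma_n(x',z),\qquad M_{n-1}(x,\bot,z)=J(x,z)\mathbf 1\{x=z\}.$$
The counts at $x$ sum to $J(x,z)\Gamma_n(x,z)$. Wherever this is positive,
$$\pi_n(e\mid x,z)=\frac{\beta_n(e)\Gamma_n(x',z)}{\Gamma_n(x,z)},\qquad \pi_n(\bot\mid x,z)=\frac{\mathbf 1\{x=z\}}{\Gamma_n(x,z)}.$$

Fix a command $(s,g)$. By telescoping, its episode begins with $\omega:s\to z$ with probability $\beta_n(\omega)\Gamma_n(z,g)/\Gamma_n(s,g)$. Multiplying by the halting probability gives the stated path law. Including the cutoff gives (3) for $n+1$, with
$$\phi_{n+1}(s,z,g)=\mu(s,g)\,\frac{(1-\gamma)\Gamma_n(z,g)+\gamma\mathbf 1\{z=g\}}{\Gamma_n(s,g)}$$
on the support of $\mu$, and zero elsewhere.

Finally, let $d=d(s,g)$. A shortest path has weight at least $\beta_{\min}^d\gamma^{nd}$. Longer walks have total weight at most $\gamma^{n(d+1)}/(1-\gamma^n)$. Their ratio bounds the error. ∎

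### B.2 Proof of Theorem 4.3

Discard states unreachable from $o$. Write $d(s)=d(o,s)$ and $\mu(g)=\mu(o,g)$. Let $\mathcal G_s$ be the set of commanded goals reachable from $s$. We consider only states with $\mathcal G_s\ne\emptyset$.

**Step 1. Reverse time.** Fix $n\ge1$ and a commanded goal $g$. Put $M=M_{n-1}$ and $\sigma_n(g)=M(g,\bot,g)$, the total mass of walks labeled $g$. By Lemma A.1,
$$0<\sigma_n(g)\le1/\alpha_n,\qquad\text{where }\alpha_n=\Big(\sum_{k=0}^{n-1}\rho^k\Big)^{-1}.$$
Every recorded walk starts at $o$, so
$$M(s,g)=\sigma_n(g)\mathbf 1\{s=o\}+\sum_{e\text{ entering }s}M(e,g).$$

This identity defines a backward chain on states with positive count. At $s$, it crosses an incoming edge $e$ backward with probability $M(e,g)/M(s,g)$. At $o$, it terminates with the remaining probability $\sigma_n(g)/M(o,g)$. Let $B^g_s(k)$ be its probability, from $s$, of terminating after exactly $k$ edges. This is zero for $k<d(s)$.

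For a walk $o=s_0,e_1,\dots,e_t,s_t$ whose edges have positive counts,
$$\prod_{k=1}^t\frac{M(e_k,g)}{M(s_{k-1},g)}=\frac{M(s_t,g)}{\sigma_n(g)}\cdot\frac{\sigma_n(g)}{M(o,g)}\prod_{k=1}^t\frac{M(e_k,g)}{M(s_k,g)}.$$
The left side is the probability that $\pi_n$ begins with this walk. Summing over walks gives, for an edge $e:x\to s$ with positive count,
$$P_g(\text{move }t\text{ is }e)=\frac{M(e,g)}{\sigma_n(g)}B_x^g(t-1).\tag{4}$$
Since $\pi_n(\bot\mid g,g)=\sigma_n(g)/M(g,g)$, it also gives
$$1-\mathrm{err}_n(o,g)=B_g^g(d(g)).\tag{5}$$

**Step 2. Compare early and late arrivals.** Fix $s$ and put $d=d(s)$. Call an edge $x\to s$ *tight* if $d(x)=d-1$. For $z\in\mathcal G_s$, let $X_n(z)$ be the sum of $M_n(e,z)$ over tight edges entering $s$. If $s=o$, instead put $X_n(z)=\sigma_{n+1}(z)$. Define
$$\bar X_n(z)=M_n(s,z)-X_n(z),\qquad R_n(s)=\max_{z\in\mathcal G_s}\frac{\bar X_n(z)}{X_n(z)}.$$

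We prove by induction on $d$ that every $X_n(z)$ is positive and that $R_n(s)\to0$ at the stated rate. Set
$$\theta_n=\Big(1+\max_{x:\,d(x)<d}R_{n-1}(x)\Big)^{-d},$$
with $\theta_n=1$ if $d=0$. The induction hypothesis gives $\theta_n>0$ and $\theta_n\to1$. If $x\to s$ is tight and $g\in\mathcal G_s$, then $B_x^g(d-1)\ge\theta_n$, because it suffices to take $d-1$ tight edges backward and then terminate.

Define
$$H_{gz}(t)=\sum_{k\ge0}p(t+k)\,P^{\pi_n}_g(S_k=z\mid S_0=s).$$
Under goal $g$, an arrival at $s$ at time $t$ is recorded with label $z$ with probability $H_{gz}(t)$. This function is nonincreasing in $t$.

An arrival through a non-tight edge occurs at time $d+1$ or later. Goals outside $\mathcal G_s$ never visit $s$, by Lemma A.1(a). Put $K_n(g,z)=\mu(g)H_{gz}(d)/\sigma_n(g)$. Then (4) yields
$$X_n(z)\ge\rho X_{n-1}(z)+\theta_n\sum_{g\in\mathcal G_s}X_{n-1}(g)K_n(g,z),\tag{6}$$
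$$\bar X_n(z)\le\rho\bar X_{n-1}(z)+\sum_{g\in\mathcal G_s}\bar X_{n-1}(g)\frac{\mu(g)H_{gz}(d+1)}{\sigma_n(g)}.\tag{7}$$
For $s=o$, (6) is an equality by the definition of $\sigma_n$.

If $X_{n-1}(z)>0$, Lemma A.1(b) gives
$$H_{zz}(d)-H_{zz}(d+1)\ge c_0\sum_{k\ge N-1}\{p(d+k)-p(d+k+1)\}\ge c_0\,p(2N-2).$$
Hence, with $c_1=c_0\,p(2N-2)\min_{g:\mu(g)>0}\mu(g)>0$,
$$K_n(z,z)-\frac{\mu(z)H_{zz}(d+1)}{\sigma_n(z)}\ge c_1\alpha_n.\tag{8}$$

A shortest path to $s$ followed by one to $z$ has length at most $2N-2$, so $X_0(z)>0$. Equations (6) and (8) then give positivity for every $n$.

**Step 3. Contract the largest ratio.** Write $R_n=R_n(s)$. Substituting $\bar X_{n-1}\le R_{n-1}X_{n-1}$ in (7), and using (8) and the monotonicity of $H$, we obtain
$$\bar X_n(z)\le R_{n-1}\Big\{(\rho-c_1\alpha_n)X_{n-1}(z)+\sum_gX_{n-1}(g)K_n(g,z)\Big\}.$$
By (6), the sum is at most $\{X_n(z)-\rho X_{n-1}(z)\}/\theta_n$. Put
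$$\delta_n=\theta_n^{-1}-1\to0,\qquad q_n(z)=\frac{X_{n-1}(z)}{X_n(z)},\qquad q_n=\min_zq_n(z).$$
Dividing by $X_n(z)$ and using $1+x\le e^x$ gives
$$R_n\le R_{n-1}\exp\{\delta_n(1-\rho q_n)-c_1\alpha_nq_n\}.\tag{9}$$
We also have $X_n(z)\le E(U+1)/\alpha_{n+1}$.

*Case $\rho<1$.* Here $\alpha_n\ge1-\rho$ and the counts are bounded. By (6) and (8), there is $Q\ge1$ with $q_n(z)\le Q$ for all $n$ and $z$. Therefore $q_n\ge Q^{-N}\prod_zq_n(z)$. The product
$$\prod_{k=1}^n\prod_zq_k(z)=\prod_z\frac{X_0(z)}{X_n(z)}$$
is bounded away from zero. The arithmetic–geometric mean inequality gives $\liminf_n n^{-1}\sum_{k\le n}q_k\ge Q^{-N}$. By (9),
$$R_n\le R_0\exp\{-c_1(1-\rho)Q^{-N}n+o(n)\}.$$

*Case $\rho=1$.* Here $\alpha_n=1/n$ and $q_n(z)\le1$. We have
$$0\le1-q_n\le\sum_z\log\frac{X_n(z)}{X_{n-1}(z)},$$
so $\sum_{k\le n}(1-q_k)=O(\log n)$. The exponent in (9) equals $(\delta_n+c_1/n)(1-q_n)-c_1/n$. Since $\delta_n+c_1/n\to0$, summing gives $R_n\le R_0\,n^{-c_1+o(1)}$.

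*Geometric cutoff with $\rho=0$.* Now $H_{gz}(d+1)=\gamma H_{gz}(d)$, so (6) and (7) give $R_n\le\gamma(1+\delta_n)R_{n-1}$. The induction hypothesis makes $\sum_n\delta_n$ finite. Hence $R_n=O(\gamma^n)$.

This completes the induction. By (5),
$$1-\mathrm{err}_n(o,g)\ge\Big(1+\max_sR_{n-1}(s)\Big)^{-N},$$
which proves the theorem. ∎

### B.3 Proof of Theorem 4.4

We construct a convex cone of counts that the recursion cannot leave. Throughout, $i\in\{0,1\}$ and $j=1-i$.

**Step 1. Define the environment.** The junctions are $u_i,v_i,w_i,b_i,g_i,y_i$, and each $y_i$ is a dead end. Junctions are joined by directed roads with private interior states:

| From | First road (length) | Second road (length) |
|---|---|---|
| $u_i$ | to $v_i$ ($\Delta$) | to $b_i$ (1) |
| $v_i$ | to $w_i$ (1) | to $g_j$ (4) |
| $w_i$ | to $g_j$ ($\Delta$) | to $b_i$ (1) |
| $b_i$ | to $u_j$ (1) | to $g_j$ (1) |
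| $g_i$ | to $g_j$ (3) | to $y_i$ (1) |

Each $s\in\{u_i,v_i,w_i,b_i\}$ has a start state $\hat s$ with an edge to $s$. We call these four junctions and their starts *side $i$*. Add edges from each of $\hat u_i,\hat w_i$ to $b_i,y_0,y_1$. Also add $\hat v_i\to y_i$ and $\hat b_i\to y_j$.

Give the starts $\hat w_i,\hat v_i,\hat u_i,\hat b_i$ weights $1/\zeta,\ \eta,\ \eta^2/\zeta,\ \eta^3$. Give the goals $g_i,y_i$ weights $\zeta,1$. Let $\mu$ be the product. We leave it unnormalized, which does not affect the fitted policies.

There are four kinds of command.

- *Leaf commands* have goal $y_0$ or $y_1$. Their *routes* are their unique shortest paths. These are single edges, except for
$$\hat v_i\,v_i\,w_i\,b_i\,g_j\,y_j\quad(\text{weight }\eta),\qquad \hat b_i\,b_i\,u_j\,b_j\,g_i\,y_i\quad(\text{weight }\eta^3).$$
- *Long commands* are $(\hat w_i,g_i)$ and $(\hat u_i,g_i)$, of weights $1$ and $\eta^2$. We assign them the routes
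$$\hat w_i\,w_i\,g_j\,g_i\quad(\text{length }\Delta+4),\qquad \hat u_i\,u_i\,v_i\,g_j\,g_i\quad(\text{length }\Delta+8).$$
Their true distance is $4$, through $b_i,u_j,b_j$.
- *Short commands* are $(\hat w_j,g_i)$ and $(\hat u_j,g_i)$, of weights $1$ and $\eta^2$.
- *Stray commands* are the rest. Their total weight is $O(\zeta)$.

We use the following property of the graph repeatedly.

(★) A walk from side $i$ to side $j$ must use $b_i\to u_j$. A walk from side $i$ to $g_i$ must use that edge or continue from $g_j$.

**Step 2. Define the invariant conditions.** Put $r_0=(1-\kappa)/2$ and $K=3/\{(1-\kappa)r_0F(2)\}$. Call a policy *trapped* if the following hold for both values of $i$.

- **(P0)** Under any command, it neither halts away from its goal nor enters a dead end other than its goal.
- **(P1)** At each state of a leaf route, under that route's goal, it deviates with probability at most $\varepsilon_1$. Also, $\pi(\bot\mid g_i,g_i)\ge1-\varepsilon_1$.
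- **(P2)** Under goal $g_j$, it takes $b_i\to u_j$ with probability at most $\varepsilon_2$.
- **(P3)** Under goal $g_i$, at each of $\hat u_i,\hat w_i,u_i,v_i,w_i$, it deviates from the long route with probability at most $\varepsilon_3$.
- **(P4)** Under goal $g_i$, each of the roads $b_i\to u_j$, $u_j\to v_j$, $v_j\to w_j$, $w_j\to g_i$ is chosen with probability at least $1-\sqrt\eta$.
- **(P5)** Under goal $g_i$, for $s\in\{u_j,w_j\}$, the probabilities $r=\pi(\hat s\to b_j)$ and $\varphi=\pi(\hat s\to s)\pi(s\to b_j)$ satisfy $r\ge r_0$ and $\varphi\le K\eta r$.

Let $\mathcal C$ consist of the count functions $M$ of measures on recorded walks with three properties. They are positive at all state–goal pairs in (P1)–(P5). Their fitted policies satisfy (P1)–(P4). Finally, for $s\in\{u_j,w_j\}$,
$$M(\hat s\to b_j,g_i)\ge r_0M(\hat s,g_i),\qquad M(s\to b_j,g_i)\le K\eta\,M(\hat s\to b_j,g_i).\tag{10}$$
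All these conditions are homogeneous and linear in $M$, so $\mathcal C$ is a convex cone. Since $M(\hat s\to s,g_i)\le M(s,g_i)$, condition (10) implies (P5) for the fitted policy.

We choose the parameters sufficiently small in this order: $\eta$, then $\varepsilon_3$, then $\varepsilon_2=\zeta$, then $\varepsilon_1$. Constants in $O(\cdot)$ depend only on $\Delta$ and $p$. We write $o(1)$ for a term that the later choices make arbitrarily small once $\eta$ is fixed.

Call an episode *irregular* if its command is stray, or if by time $U$ it takes one of the unlikely actions in (P1)–(P3). Since $EU^2<\infty$, irregular episodes contribute
$$O(\varepsilon_3+\varepsilon_2+\zeta+\varepsilon_1/\zeta)=o(1)$$
to any count. Irregular leaf episodes contribute $O(\varepsilon_1/\zeta)$.

**Step 3. Show that a trapped policy has $m=m^\pi\in\mathcal C$.** The lower bounds below also establish the required positivity.

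*Condition (P1).* By (P0), label $y_i$ arises only under goal $y_i$. Fix a state $s$ on one of its routes. Let $D$ be the sum of $WF(L)$ over that goal's routes through $s$, where $W$ and $L$ are a route's weight and length. Then $D\ge\eta^3F(5)$ and $m(s,y_i)\ge(1-O(\varepsilon_1))D$.

A first deviation at $s$ delays arrival by at least one step, because the shortest path is unique. Such deviations have count at most $\kappa\varepsilon_1D$. Deviations preceded by another deviation have count $O(\varepsilon_1^2/\zeta)$. The fitted deviation probability is therefore below $\varepsilon_1$.

For halting, fix any commanded goal. Let $H(t)$ be the probability that an arrival at $g_i$ at time $t$ is recorded with label $g_i$. As in Appendix B.2, $H$ is nonincreasing. The arrival contributes $H(t)$ to $m(g_i,g_i)$. A return takes six moves and has probability at most $\varepsilon_1$ under each of the four goals. So the arrival contributes at most $\varepsilon_1H(t+6)\le\varepsilon_1H(t)$ to the non-halting count.

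*Condition (P2).* Consider label $g_j$ at $b_i$. Under goal $g_j$, an arrival at time $t$ contributes at most $\varepsilon_2F(t+2)$ to the count of $b_i\to u_j$. It contributes at least $(1-\varepsilon_2)(1-\varepsilon_1)F(t+1)$ to the total count. Since $\kappa<1$, the first quantity is at most $\varepsilon_2$ times the second.

Episodes with goal $g_i$ reach $b_i$ before the cutoff with total weight $O(\varepsilon_3)$. Indeed, they must leave a long route, use $b_j\to u_i$, or be stray. By (★), after taking $b_i\to u_j$ they need a further action of probability at most $\varepsilon_2$ to reach $g_j$. They add $O(\varepsilon_3\varepsilon_2)$ to the edge count. Leaf episodes add $O(\varepsilon_1/\zeta)$.

The leaf route from $\hat v_i$ adds at least $\eta p(4)/2$ to the total count. By our parameter choices, $O(\varepsilon_3\varepsilon_2+\varepsilon_1/\zeta)<\varepsilon_2\eta p(4)/2$. Hence (P2) holds strictly.

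*Condition (P3).* Each listed state $s$ lies on one long route, of weight $W\ge\eta^2$ and length $L\le\Delta+8$. Thus $m(s,g_i)\ge(1-o(1))WF(L)$.

First deviations from this route at $s$ have weight at most $W\varepsilon_3$. If $s\ne v_i$, the deviation leads to $b_i$. By (P4), the episode then follows $b_i\,u_j\,v_j\,w_j\,g_i$ with probability at least $1-4\sqrt\eta$. If $s=v_i$, it leads to $w_i$, and the episode continues along $w_i\,g_j\,g_i$ with probability at least $1-\varepsilon_3$.

In either case, the indicated path first reaches $g_i$ at time at least $2\Delta+3\ge L+1$. First deviations therefore have count at most
$$W\varepsilon_3\{\kappa F(L)+4\sqrt\eta\}.$$

All other deviations at $s$ under goal $g_i$ have count $O(\varepsilon_3^2)$. By (★), episodes with goal $g_j$ contribute $O(\varepsilon_2)$. Leaf episodes contribute $O(\varepsilon_1/\zeta)$, since no leaf route passes from $s$ to $g_i$. The fitted deviation probability is at most
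$$\varepsilon_3\Big\{\kappa+\frac{4\sqrt\eta}{F(\Delta+8)}+o(1)\Big\}<\varepsilon_3.$$

*Condition (10).* Fix label $g_i$ and $s\in\{u_j,w_j\}$. Let $W$ be the common weight of the long and short commands from $\hat s$. The long route passes $g_i$ at time $\ell=\Delta+5$ or $\ell=\Delta+1$, respectively. Counting regular episodes gives
$$\begin{aligned}
m(\hat s\to b_j,g_i)/W&=rF(2)+o(1),\\
m(\hat s\to s,g_i)/W&\le F(\Delta+1)+\varphi+p(\ell)+o(1),\\
m(s\to b_j,g_i)/W&\le\varphi F(3)+2\eta+o(1).
\end{aligned}\tag{11}$$
The three terms in the second line come from the short command using the slow road, the short command using $s\to b_j$, and the long command. The term $2\eta$ covers other starts. They have weight $\eta^3$ at $u_j$ and at most $\eta+\eta^2$ at $w_j$.

We have $F(\Delta+1)+p(\ell)\le F(\Delta)\le\kappa F(2)$. The fitted probability of $\hat s\to b_j$ is therefore at least
$$\frac{r_0}{r_0+\kappa+K\eta/F(2)}-o(1)>r_0.$$
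Using $\varphi\le K\eta r$ and the choice of $K$,
$$\frac{m(s\to b_j,g_i)}{m(\hat s\to b_j,g_i)}\le\kappa K\eta+\frac{2\eta}{r_0F(2)}+o(1)<K\eta.$$

*Condition (P4).* Consider label $g_i$.

- At $b_i$, the only regular data come from the leaf route starting at $\hat b_i$. It takes $b_i\to u_j$, with count $\eta^3p(4)-o(1)$.
- At $u_j$ and $w_j$, the slow road has count at least $W(p(\ell)-o(1))$. The other road has count $O(W\eta)$, by (11).
- At $v_j$, the road to $w_j$ has count at least $\eta p(4)-o(1)$. The other has count at most $2\eta^2+o(1)$.

Each required probability is thus $1-O(\eta)>1-\sqrt\eta$.

**Step 4. Find an open set of initial policies.** Define a deterministic policy $\pi^*$ as follows. For leaf goals, use shortest paths. For goal $g_i$, use the long routes, the roads in (P4), the edges from $\hat u_j$ and $\hat w_j$ to $b_j$, and $b_j\to g_i$. From the remaining starts, enter the corresponding junction. Halt exactly at the goal.

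This policy is trapped. Step 3 shows that $m^{\pi^*}$ satisfies the inequalities defining $\mathcal C$ strictly. This includes the halting inequality, because no walk of $\pi^*$ returns to $g_i$. Since $EU<\infty$, the map $\pi\mapsto m^\pi$ is continuous. Every positive $\pi_0$ sufficiently close to $\pi^*$ therefore has $M_0\in\mathcal C$.

Suppose $M_{n-1}\in\mathcal C$. Then $\pi_n$ satisfies (P1)–(P5), and Lemma A.1 gives (P0). By Step 3,
$$M_n=\rho M_{n-1}+m^{\pi_n}\in\mathcal C.$$
Hence $\pi_n$ is trapped for every $n\ge1$. The command $(\hat w_i,g_i)$ has distance $4$ and follows its route of length $\Delta+4$ with probability at least $1-2\varepsilon_3-\varepsilon_1$. Choosing $\varepsilon_3\le\xi/3$ finishes the proof. ∎
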